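# Identification of continuous-time systems under unknown multisine excitation: thresholds and sample complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SRIVC-c estimator of González, Rojas, Pan and Welsh fits a continuous-time model of orders $(n,m)$ using an offset and $M\ge(n+m)/2$ sinusoids. It requires the input to be known between samples. We determine how far this requirement can be removed. We assume known orders, white Gaussian output noise, and regular sampling at any period for which the input lines do not overlap. From the samples alone, with no bound on the input frequencies, generic consistency is impossible if $M=(n+m)/2$ or if the multisine is periodic. In all other cases an explicit estimator attains it, apart from a null set of frequencies in one all-pole case. We then study how many samples are needed to certify the model when the frequencies are only known to be at most $\Omega$. For $M>(n+m)/2$, $M\ge2$, and almost every system and frequency vector, the upper growth exponent of this number in $\Omega$ is exactly
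$$\frac{2M}{\min(2M-n-m,\;M-1)}.$$
No system, multisine or method has an exponent below $2M/(M-1)$.

## 1 Introduction

Continuous-time (CT) system identification estimates a differential equation from sampled signals. The response of a CT system depends on the whole input trajectory, so identification methods make some assumption about the input between samples. A wrong assumption causes errors that persist however long the record is [4].

A standard method is the Simplified Refined Instrumental Variable method for Continuous-time systems (SRIVC) [2]. Its consistency was analysed in [3] for inputs generated by a hold. González, Rojas, Pan and Welsh [1] adapted it to multisines by filtering the CT input exactly. They work under three conditions on the experiment: fast enough sampling, at least $(n+m)/2$ sinusoids, and knowledge of the CT input. Later work on prediction error and frequency response estimators dispenses with fast sampling, and admits lines above the Nyquist frequency [5–7]. It still takes the input frequencies as known.

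This paper concerns that remaining condition. The input samples reveal each frequency only modulo the sampling frequency. The missing integers are ordinarily supplied by the user, for example by asserting that the input lies below the Nyquist frequency. We ask when the response of the unknown system can supply them instead, and how much data this takes. Under the assumptions of Section 4,

- we show that every stable system has infinitely many indistinguishable stable alternatives if the excitation condition of [1] holds with equality, or if the input is periodic;
- we give an estimator that otherwise recovers both the input and almost every system, excluding a null set of frequencies in one all-pole case;
- we prove a lower bound, for all systems and multisines, on the sample size needed for a small valid confidence region; and
- we find the exact upper growth exponent of this sample size for almost every system and frequency vector.

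Section 2 states the problem and Section 3 reviews earlier results. Section 4 contains the estimator and the two theorems, Section 5 gives examples, and Section 6 concludes. The supporting lemmas are proved in the Appendix.

## 2 Problem formulation

Fix $n\ge1$ and $0\le m\le n$. With $p$ denoting differentiation, consider the models
$$
G(p,\theta)=\frac{B(p)}{A(p)}=\frac{b_mp^m+\dots+b_0}{a_np^n+\dots+a_1p+1},\qquad \theta=(a_1,\dots,a_n,b_0,\dots,b_m).
$$
Let $\Theta$ be the open set on which $a_n\ne0$, all zeros of $A$ have negative real part, and $A,B$ are coprime. Note that $a_1>0$ on $\Theta$.

The true system $G(p,\theta^*)$ is driven by
$$
u(t)=\alpha_0+\sum_{l=1}^M\alpha_l\cos(\omega_lt+\psi_l),\qquad \omega\in(0,\infty)^M. \tag{1}
$$
Its steady-state output is measured at $t_k=kh$:
$$
y(t_k)=\alpha_0G(0,\theta^*)+\sum_{l=1}^M\alpha_l\operatorname{Re}\big\{G(i\omega_l,\theta^*)e^{i(\omega_lt_k+\psi_l)}\big\}+v(t_k). \tag{2}
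$$
The goal is to estimate $\theta^*$ from $\{u(t_k),y(t_k)\}_{k=1}^N$. The numbers $n,m,M,h$ are known, but $\omega$ is not.

We write $\omega_s=2\pi/h$ and
$$
L=2M+1,\qquad d=n+m+1,\qquad r=L-d,\qquad \rho=\min(r,M-1).
$$
Thus $r$ is the number of spectral lines in excess of the number of parameters. The maximum norm is denoted by $|\cdot|$, and $c,C$ are positive constants that may change from line to line. "Generic" and "almost every" refer to Lebesgue measure.

## 3 The SRIVC-c estimator and its use of the input

Given a current denominator $A$, SRIVC-c forms input regressors by applying $p^a/A(p)$ to (1) and then sampling. For each sinusoid, this amounts to multiplication by $(i\omega_l)^a/A(i\omega_l)$. The method therefore needs $\omega_l$ itself, whereas the samples contain only $e^{i\omega_lh}$.

Theorem 1 of [1] states generic consistency for small $h$ and $r\ge0$. Its corollary states that consistency is lost when the input regressors are misspecified. That conclusion concerns one instrumental variable scheme, and leaves open what other estimators can do without the CT input. Our lower bounds cover all estimators, and our proofs do not depend on convergence of the SRIVC-c iteration.

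The closest later results are [5,6]. They allow slow sampling when the aliased lines do not overlap, which is our Assumption (A4) below, but they use the true frequencies. In signal processing, unknown aliases are resolved with several sampling rates or with a known time shift [8,9]. Here there is a single sampling grid, and the second channel is the unknown system itself.

## 4 Identification without the continuous-time input

We use the following assumptions.

- **(A1)** $\theta^*\in\Theta$.
- **(A2)** The $v(t_k)$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ known.
- **(A3)** $\alpha_0\ne0$, $\alpha_l>0$ for $l\geq1$, and $M\ge(n+m)/2$.
- **(A4)** The $L$ numbers $1,e^{\pm i\omega_lh}$ are distinct.

Assumption (A3) is the excitation condition of [1]. Assumption (A4) holds whenever the frequencies are distinct and below $\pi/h$. It also holds for almost every $\omega$ at any given $h$.

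An *alias* is a vector $x\in\omega+\omega_s\mathbb Z^M$, whose entries may be negative. Replacing $\omega$ by $x$ in (1) leaves the input samples unchanged. Conversely, by (A4) and Prony's method, $2L$ input samples determine the $L$ sampled exponentials and their coefficients. The aliases therefore describe all multisines with $M$ sinusoids that have these samples, and they can be listed from the data.

We extend vectors in $\mathbb R^M$ to the indices $-M,\dots,M$ by $x_0=0$ and $x_{-l}=-x_l$. Define
$$
F(\theta,x)=\big(G(ix_j,\theta)\big)_{j=-M}^M,\qquad V_x=F(\Theta,x),\qquad f^*=F(\theta^*,\omega).
$$
By conjugate symmetry, we regard $F$ as taking values in $\mathbb R^L$. Let $\theta^{[\lambda]}$ be the parameter of $G(p/\lambda,\theta)$, for $\lambda>0$. It lies in $\Theta$, its first entry is $a_1/\lambda$, and
$$
F(\theta^{[\lambda]},\lambda x)=F(\theta,x). \tag{3}
$$

Under any pair $(\theta,x)$ with $x$ an alias, (2) is a linear regression with coefficient vector $F(\theta,x)$. The regressors are known and do not depend on the pair. By (A3) and (A4), their normalised Gram matrix has a positive definite limit. This has two consequences.

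- The least-squares estimate $\hat f_N$ has a centred Gaussian error with covariance $O(1/N)$, and the law of this error does not depend on $(\theta,x)$.
- The Kullback–Leibler divergence between the data laws under $(\theta,x)$ and $(\theta^*,\omega)$ is at most $CN|F(\theta,x)-f^*|^2$.

Finally, let $\mathbf Z(f,x)$ be the $L\times(d+1)$ matrix of the linear map
$$
(A,B)\mapsto\big(f_jA(ix_j)-B(ix_j)\big)_j,\qquad \deg A\le n,\quad\deg B\le m,
$$
where $A(0)$ is not normalised. The following estimator combines Levy's linear fit [10] with Cover's device for testing countably many hypotheses [11].

> **Algorithm 1** (for $N\ge 2L$).
> 1. From the input samples, list the aliases in order of increasing norm.
> 2. Compute $\hat f_N$.
> 3. Among the first $N$ aliases, let $\hat x$ be the first for which $\sigma_{\min}(\mathbf Z(\hat f_N,\hat x))\le N^{-1/3}$. If there is none, take the first alias.
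> 4. Return $\hat x$ and a least-squares solution $\hat\theta_N$ of $\hat f_{N,j}A(i\hat x_j)=B(i\hat x_j)$ with $A(0)=1$.

### 4.1 Consistency analysis

**Theorem 1.** *Let $h>0$ and suppose that (A1)–(A4) hold.*

1. *If $r=0$ or $u$ is periodic, then every $\theta^*$ has infinitely many alternatives $\theta\in\Theta$ which, under suitable aliases, give the same law of the data for all $N$. An estimator that is generically consistent under $u$ fails to be so under another multisine of the same kind.*
2. *Let $r\ge1$ and let $u$ be non-periodic. If $(m,r)=(0,1)$, exclude also a null set of vectors $\omega$. Then, for almost every $\theta^*$, Algorithm 1 almost surely returns $\hat x=\omega$ for all large $N$. Moreover, $\hat\theta_N\to\theta^*$ almost surely, and $\hat\theta_N-\theta^*=O_P(N^{-1/2})$.*

**Proof.** *Statement 1.* If $u$ is periodic, then $\omega\in\omega_f\mathbb Z^M$ for some $\omega_f>0$. For every positive integer $j$, put $\lambda=1+j\omega_s/\omega_f$. Then $\lambda\omega$ is an alias. By (3), $(\theta^{[\lambda]},\lambda\omega)$ and $(\theta,\omega)$ give the same data law. This is the familiar stroboscopic effect.

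Now let $r=0$. The matrix $\partial_\theta F(\theta^*,\omega)$ is invertible; see (8) below. For large $\lambda$, choose an alias with $|x-\lambda\omega|\le\omega_s$, so that $x/\lambda\to\omega$. The implicit function theorem gives a local diffeomorphism $\theta\mapsto\tilde\theta$ near $\theta^*$, close to the identity, with
$$
F(\theta,\omega)=F(\tilde\theta,x/\lambda)=F(\tilde\theta^{[\lambda]},x).
$$

In both cases the alternative has $0<a_1=O(1/\lambda)$, so there are infinitely many. For a fixed large $\lambda$, the map from $\theta$ to its alternative is a local diffeomorphism without fixed points near $\theta^*$. It sends sets of positive measure to sets of positive measure. No estimator is consistent at both a parameter and its alternative, which proves the last assertion.

*Statement 2.* If an alias $x\ne\omega$ were a multiple of $\omega$, then $\omega$ would be a multiple of an integer vector, and $u$ would be periodic. Lemma 1 therefore shows that, for almost every $\theta^*$, the matrix $\mathbf Z(f^*,x)$ has full column rank for every alias $x\ne\omega$.

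A vector $(A,B)$ in the kernel of $\mathbf Z(f^*,\omega)$ makes $AB^*-BA^*$ vanish at $L>n+m$ points. By coprimeness, this kernel is spanned by $(A^*,B^*)$.

Gaussian tail bounds and the Borel–Cantelli lemma give $|\hat f_N-f^*|=o(N^{-1/3})$ almost surely. Thus Step 3 eventually accepts $\omega$ and rejects its finitely many predecessors. With $\hat x=\omega$ and $A(0)=1$, the linear problem in Step 4 has full rank at $f^*$. Its solution is a smooth function of $\hat f_N$ near $f^*$, with value $\theta^*$ there. ∎

**Remark 1.** In Statement 2 the recovered input is eventually exact. Any method that needs the CT input, including SRIVC-c, then returns the same estimate as if the input had been supplied.

### 4.2 Sample complexity

Theorem 1 does not tell the user when the recovered input can be trusted. Suppose that the frequencies are known to be at most $\Omega$, where $\Omega\ge|\omega|$. Call a data-dependent region $\mathcal C\subset\Theta$ *$\Omega$-valid* if
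$$
\mathbb P_{\theta,x}(\theta\in\mathcal C)\ge0.9\quad\text{for all }\theta\in\Theta\text{ and all aliases with }|x|\le\Omega .
$$
Fix an accuracy $0<\varepsilon\le a_1^*/2$. Let $N(\Omega)$ be the least sample size for which some $\Omega$-valid region satisfies
$$
\mathbb P_{\theta^*,\omega}\big(|\theta-\theta^*|\le\varepsilon\text{ for all }\theta\in\mathcal C\big)\ge0.9, \tag{4}
$$
with $N(\Omega)=\infty$ if there is none. The upper growth exponent is
$$
\kappa=\limsup_{\Omega\to\infty}\frac{\log N(\Omega)}{\log\Omega}.
$$
When the CT input is known, the corresponding sample size does not depend on $\Omega$. Hence $\kappa$ measures the cost of not knowing it.

**Theorem 2.** *Let $h>0$ and suppose that (A1)–(A4) hold.*

1. *If $r=0$ or $u$ is periodic, then $N(\Omega)=\infty$ for all large $\Omega$.*
2. *If $M\ge2$, then for every $(\theta^*,\omega)$ we have $N(\Omega)\ge c\,\Omega^2$ for all large $\Omega$, and $\kappa\ge2M/(M-1)$.*
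3. *If $M\ge2$ and $r\ge1$, then for almost every $(\theta^*,\omega)$,*
$$
\kappa=\frac{2M}{\rho}=\frac{2M}{\min(2M-n-m,\;M-1)}. \tag{5}
$$

**Proof.** A change of time unit affects only constants, so take $\omega_s=1$.

Suppose that $\theta\in\Theta$ has $a_1<a_1^*/2$, and that $x$ is an alias with $|x|\le\Omega$. For a valid region satisfying (4), the event $\{\theta\in\mathcal C\}$ has probability at least $0.9$ under $(\theta,x)$ and at most $0.1$ under $(\theta^*,\omega)$. Pinsker's inequality gives
$$
N(\Omega)\ge c\,|F(\theta,x)-f^*|^{-2}. \tag{6}
$$

*Statement 1.* Apply (6) to an alternative from Theorem 1.

*Statement 2.* If $\lambda$ is large and $|x-\lambda\omega|\le1$, then (3) gives
$$
|F(\theta^{*[\lambda]},x)-f^*|\le C|x-\lambda\omega|/\lambda .
$$
Take $\lambda=\Omega/(2|\omega|)$ and the alias nearest to $\lambda\omega$. Then (6) gives $N(\Omega)\ge c\,\Omega^2$.

By Dirichlet's approximation theorem, there are $q\in\mathbb Z^M$ with $q_M$ arbitrarily large and
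$$
|q-q_M\omega/\omega_M|\le q_M^{-1/(M-1)}.
$$
Take $x=\omega+q$, $\lambda=1+q_M/\omega_M$ and $\Omega=|x|$. Then (6) gives $N(\Omega)\ge c\,\Omega^{2M/(M-1)}$ along an unbounded sequence.

*Statement 3.* If $r\ge M-1$, the lower bound is Statement 2. If $r\le M-2$, Lemma 6 and (6) give $\kappa\ge2\tau$ for every $\tau<M/r$.

For the upper bound, choose $C_0$ so that the error of $\hat f_N$ is at most $C_0/\sqrt N$ with probability at least $0.9$, for all $N\ge2L$. The region
$$
\mathcal C=\big\{\theta\in\Theta:\ |F(\theta,x)-\hat f_N|\le C_0/\sqrt N\text{ for some alias with }|x|\le\Omega\big\} \tag{7}
$$
is $\Omega$-valid. With probability at least $0.9$ under $(\theta^*,\omega)$, every pair admitted in (7) satisfies $|F(\theta,x)-f^*|\le2C_0/\sqrt N$.

Let $\tau>M/\rho$. By Lemma 5, this inequality forces $x=\omega$ once $N\ge C\Omega^{2\tau}$. The parameter $\theta$ is then the result of Step 4 applied to $F(\theta,\omega)$. That map is continuous at $f^*$, so (4) holds for such $N$ when $\Omega$ is large. Hence $\kappa\le2\tau$. ∎

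**Corollary 1.** *In the setting of Statement 3, let $\Omega_N=N^\beta$ with $\beta>0$. If $\beta<\rho/(2M)$, the regions (7) are $\Omega_N$-valid and satisfy (4) for all large $N$. If $\beta>\rho/(2M)$, no sequence of regions has both properties.*

**Proof.** The first assertion was shown above. If a sequence has both properties, then $N(\Omega)\le\lceil\Omega^{1/\beta}\rceil$ for large $\Omega$. This gives $\kappa\le1/\beta$. ∎

**Remark 2.** The two branches of (5) come from different alternatives. For $M\ge n+m-1$, faster copies of the true system already give the exponent. For smaller $M$, one must also change the shape of the transfer function, and the resulting alternatives are harder to reject.

## 5 Examples

### 5.1 A periodic experiment

The simulations in [1] use $h=0.3$ and
$$
G^*(p)=\frac{1.25}{0.25p^2+0.7p+1},\qquad u(t)=\sum_{l=1}^3\sin(0.714\,l\,t).
$$
Put $\lambda=1+2\pi/(0.3\cdot0.714)\approx30.33$. The system $G^*(p/\lambda)$, driven by $u(\lambda t)$, gives exactly the same input samples and noise-free output samples. This construction does not use the offset. The samples of this experiment therefore cannot exclude a system about thirty times faster.

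Now add an offset and make one frequency ratio irrational, keeping (A4). Then $r=4$, and Algorithm 1 identifies almost every system of these orders without a band limit. For almost every system and choice of three frequencies, $\kappa=3$.

### 5.2 Different numbers of sinusoids

For $n=4$ and $m=3$, Assumption (A3) allows any $M\ge4$. Equation (5) gives the following generic exponents.

| $M$ | 4 | 5 | 6 | 7 | 10 |
|---|---|---|---|---|---|
| $r$ | 1 | 3 | 5 | 7 | 13 |
| $\kappa$ | $8$ | $10/3$ | $12/5$ | $7/3$ | $20/9$ |

In general, a single surplus line with $M\ge2$ gives $\kappa=n+m+1$. Adding sinusoids lowers the exponent towards $2$, but never to $2$.

## 6 Conclusions

Under (A1)–(A4), knowledge of the CT input cannot be discarded at the minimal excitation level of [1], or for periodic multisines, unless other information such as a band limit replaces it. With a surplus line and a non-periodic input, it can be discarded generically. Certifying the model then has the cost (5). In particular, no fixed experiment supports certification up to frequencies of order $\sqrt N$ for all large $N$.

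For $r<M-1$, we have proved the sharp lower bound along an unbounded sequence of band limits. We have not shown that the upper limit defining $\kappa$ is a limit. Overlapping lines and unknown orders are also outside our results.

## 7 Appendix

Throughout, $\omega_s=1$.

**Lemma 1.** *Let $r\ge1$ and $M\ge2$, and let $\omega$ satisfy (A4). If $(m,r)=(0,1)$, exclude a null set of $\omega$. If an alias $x$ is not a multiple of $\omega$, then for almost every $\theta$ the matrix $\mathbf Z(F(\theta,\omega),x)$ has full column rank, and $\operatorname{dist}(F(\theta,\omega),V_x)>0$.*

**Proof.** Full rank is an open condition on $f$ that fails on $V_x$. So the second assertion follows from the first.

Suppose that the rank is deficient on a set of positive measure. After row $j$ is multiplied by $A(i\omega_j)$, the maximal minors are homogeneous polynomials in the coefficients of $(A,B)$. They must vanish identically. Thus, for all complex $(A,B)$ of degrees at most $(n,m)$, there is $(\tilde A,\tilde B)\ne0$ with the same degree bounds and
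$$
B(i\omega_j)\tilde A(ix_j)=A(i\omega_j)\tilde B(ix_j)\quad\text{for all }j.
$$

Choose disjoint index sets $I_A,I_B$ of sizes $n,m$, and take $A=\prod_{I_A}(s-i\omega_j)$ and $B=\prod_{I_B}(s-i\omega_j)$. Then $\tilde A$ is a multiple of $\prod_{I_A}(s-ix_j)$, and $\tilde B$ is a multiple of $\prod_{I_B}(s-ix_j)$. Put $\mu_{aj}=(x_a-x_j)/(\omega_a-\omega_j)$. The remaining equations show that both multiples are non-zero, and that
$$
\prod_{j\in I_A}\mu_{aj}\Big/\prod_{j\in I_B}\mu_{aj}
$$
is the same for all $a\notin I_A\cup I_B$.

Fix $l\ge1$ and set $\gamma_j=\mu_{0j}/\mu_{lj}$ for $j\ne0,l$. Then $\gamma_{-l}=1$, and $\prod_{I_A}\gamma_j=\prod_{I_B}\gamma_j$ whenever the two sets avoid $0$ and $l$.

If $r\ge2$, exchanging an element of $I_A$ with an unused index shows that all $\gamma_j$ are equal. If $m\ge1$, exchanging an element of $I_A$ with one of $I_B$ shows that all $\gamma_j^2$ are equal. In either case $|\gamma_j|=1$. Since $l$ is arbitrary, distinct $j,l\ge1$ satisfy
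$$
|x_j/\omega_j|=|\mu_{lj}|=|x_l/\omega_l|.
$$
Opposite signs of $x_j/\omega_j$ and $x_l/\omega_l$ would give $\omega_l+\omega_j=|\omega_l-\omega_j|$. So $x$ is a multiple of $\omega$, a contradiction.

If $(m,r)=(0,1)$, then $I_A$ consists of all indices other than $0,l$. The identity becomes
$$
\prod_{j\ge1,\,j\ne l}(1-x_l^2/x_j^2)=\prod_{j\ge1,\,j\ne l}(1-\omega_l^2/\omega_j^2).
$$
Write $x=\omega+q$, choose $j$ with $q_j\ne0$, and take $l\ne j$. As a rational function of $\omega$, only the left side has a pole along $\omega_j=-q_j$. For each of the countably many $q$, the identity therefore holds only on a null set. ∎

Let $\mathcal P_e$ denote the real polynomials of degree at most $e$. Put $W=B'A-BA'$, so that $G'=W/A^2$. Then $W\in\mathcal P_{n_W}$, where $n_W=n+\min(m,n-1)-1$. In particular, $n+m-2\le n_W\le n+m-1$.

**Lemma 2.** *There is an open set $\Theta_0\subset\Theta$ of full measure on which $\theta\mapsto W\in\mathcal P_{n_W}$ is a submersion, $\deg W=n_W$, and $W(s)$ and $W(-s)$ are coprime.*

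**Proof.** Consider first the map on $\mathcal P_n\times\mathcal P_m$. At $(A,B)=(s^n,1)$, its derivative sends $(s^a,0)$ to $-as^{a-1}$ and $(0,s^b)$ to $(b-n)s^{n+b-1}$. These span $\mathcal P_{n_W}$, so the map is a submersion outside a proper algebraic set. The other two conditions exclude a proper algebraic subset of $\mathcal P_{n_W}$, as $(s+1)^{n_W}$ shows. Finally, $W$ is invariant under $(A,B)\mapsto(cA,B/c)$. Imposing $A(0)=1$ therefore changes neither the rank nor the genericity. ∎

We next describe the derivative of $F$. Let $s_j=i\omega_j$ and $\Pi(s)=\prod_j(s-s_j)$. For a conjugate-symmetric vector $g$, put $\langle g\rangle=\sum_jg_j/\Pi'(s_j)$. Polynomials inside this bracket are evaluated at the $s_j$. Lagrange interpolation gives the following standard fact.

**(D)** $\langle gP\rangle=0$ for all $P\in\mathcal P_e$ if and only if $g$ is interpolated by a member of $\mathcal P_{L-2-e}$.

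By coprimeness and $A(0)=1$, the map $(\dot A,\dot B)\mapsto A\dot B-B\dot A$ with $\dot A(0)=0$ is a bijection onto $\mathcal P_{n+m}$. Hence $\partial_\theta F$ is injective, with range
$$
\mathcal T=\big\{(P(s_j)/A(s_j)^2)_j:P\in\mathcal P_{n+m}\big\}. \tag{8}
$$
A frequency variation $w\in\mathbb R^M$ changes $F$ by $(iw_jW(s_j)/A(s_j)^2)_j$. By (D), the class of this vector modulo $\mathcal T$ is described by
$$
\ell_R(w)=\langle iwRW\rangle=-2\sum_{l=1}^Mw_l\,\frac{\operatorname{Im}(RW)(i\omega_l)}{\Pi'(i\omega_l)},\qquad R\in\mathcal P_{r-1}. \tag{9}
$$
Write $\ell(w)\in\mathbb R^r$ for these values at $R=1,s,\dots,s^{r-1}$. By (3), $\ell(\omega)=0$.

**Lemma 3.** *Let $r\ge1$ and $M\ge2$.*

1. *For every subspace $H\subset\mathbb R^M$ and almost every $(\theta,\omega)$, the derivative of $F$ has rank at least $d+\min(\rho,\dim H)$ on $\mathbb R^d\times H$.*
2. *Let $r\le M-2$ and $\theta\in\Theta_0$. If $\ell(w)=0$ and $w$ is not a multiple of $\omega$, then $\partial_\theta\ell(w)$ has rank $r$.*

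**Proof.** *Statement 1.* Fix $\theta\in\Theta_0$. The polynomials $t\mapsto\operatorname{Im}(RW)(it)$ are odd and have degree at most $2M-3$. Such a polynomial vanishes only if $RW$ is even. By coprimeness, this means that $R(s)=W(-s)E(s)$ with $E$ even and
$$
\deg E\le r-1-n_W\le2(r-M)+1 .
$$
These $R$ form a space of dimension at most $\max(0,r-M+1)$. The odd polynomials therefore span a space of dimension at least $\rho$. Choose $\rho$ of them with distinct degrees $2a-1$, where $1\le a\le M-1$.

Let $b(\cdot)$ be a permutation of $\{1,\dots,M\}$. Set $\omega_l=t^{b(l)}$ and let $t\to\infty$. For the polynomial of degree $2a-1$, the coefficient of $w_l$ in (9) has exact order $t^{e(b(l))}$, where
$$
e(b)=(2a-1)b-2b^2-2\sum_{j=b+1}^Mj,\qquad e(b+1)-e(b)=2a-1-2b .
$$
The unique maximum is at $b=a$. After normalisation, the $\rho$ functionals therefore converge to $\rho$ distinct coordinate functionals. The permutation can be chosen so that these have rank $\min(\rho,\dim H)$ on $H$. A corresponding minor is thus a non-zero rational function of $\omega$. Fubini's theorem completes the argument.

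*Statement 2.* Suppose that the rank is less than $r$. Since $\theta\mapsto W$ is a submersion, some non-zero $R\in\mathcal P_{r-1}$ satisfies $\langle iwR\tilde W\rangle=0$ for all $\tilde W\in\mathcal P_{n_W}$. Applying (D) to this and to $\ell(w)=0$ gives
$$
iw_jR(s_j)=S(s_j),\qquad iw_jW(s_j)=P(s_j),
$$
with $\deg S\le L-2-n_W\le r+1$ and $\deg P\le n+m$.

The polynomials $RP-WS$ and $S(s)R(-s)+S(-s)R(s)$ vanish at all $L$ nodes, the second because $w_{-j}=-w_j$. Their degrees are at most $L-2$ and $2r<L$, so both are zero. Hence $P/W=S/R$ is an odd function.

Coprimeness of $W(s)$ and $W(-s)$ now implies that $W$ divides $P$. The quotient is odd and has degree at most two, so it is a multiple of $s$. The same coprimeness excludes zeros of $W$ on the imaginary axis. Thus $w$ is a multiple of $\omega$, a contradiction. ∎

**Lemma 4.** *Suppose that the $x_j$ are distinct, $\epsilon\le1/2$, and $|w_a-w_b|\le\epsilon|x_a-x_b|$ for all $a,b\in\{-M,\dots,M\}$. Then every $f\in V_x$ satisfies $\operatorname{dist}(f,V_{x+w})\le C\epsilon|f|$, where $C$ depends only on $n,m$.*

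**Proof.** Interpolate the values $w_j$ at the points $x_j$ by an odd, piecewise linear, $\epsilon$-Lipschitz function $\mu$. The map $\Gamma(s)=s+i\mu(\operatorname{Im}s)$ is injective, preserves real parts and commutes with conjugation.

Apply $\Gamma$ to the poles and zeros of a system that realises $f$, and keep the ratio of the leading coefficients. The new system is real, stable and coprime. For each pole or zero $z$,
$$
|\Gamma(ix_j)-\Gamma(z)-(ix_j-z)|\le\epsilon|ix_j-z| .
$$
Its response at $i(x_j+w_j)$ is therefore $f_j(1+O(\epsilon))$. ∎

The next proof uses the following covering bound ([14, Ch. 5]; see also [15, Thm. 2.6]). For $T\geq1$, the part of a semialgebraic set of dimension at most $d$ lying in a ball of radius $\Delta$ can be covered by $CT^d$ balls of radius $\Delta/T$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials. In particular, one constant serves for all the sets $V_x$.

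**Lemma 5.** *Let $r\ge1$, $M\ge2$ and $\tau>M/\rho$. For almost every $\zeta=(\theta,\omega)$ there is $c>0$ such that*
$$
\operatorname{dist}(F(\zeta),V_{\omega+q})\ge c|q|^{-\tau}\quad\text{for all }q\in\mathbb Z^M\setminus\{0\}.
$$

**Proof.** Consider the finitely many subspaces $H\subset\mathbb R^M$ defined by systems of equations $w_a=w_b$, with $a,b\in\{-M,\dots,M\}$. We include $\mathbb R^M$ itself. Fix a point at which (A4) holds and Lemma 3.1 applies to all of them.

For each $H$ of dimension $e\ge1$, choose $H'\subset H$ of dimension $e'=\min(\rho,e)$ such that the derivative of $F$ is injective on $\mathbb R^d\times H'$. Take a small ball $U$ about the point, of diameter at most one, on which (A4) holds. We may assume that $F$ is uniformly bi-Lipschitz on the slices of $U$ parallel to each $\mathbb R^d\times H'$. It suffices to prove the lemma almost everywhere in $U$.

Let $T$ be a large constant, and define
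$$
H(q)=\{w:\ w_a=w_b\text{ whenever }|q_a-q_b|\le T\}.
$$
The vector $q$ lies within $O(T)$ of $H(q)$. Hence $O_T(K^e)$ vectors with $|q|\le K$ have a given subspace of dimension $e$. In particular, only finitely many have $H(q)=\{0\}$.

Fix $q\ne0$ with $H=H(q)\ne\{0\}$. Put $\delta=|q|^{-\tau}$ and
$$
E_q=\{\zeta\in U:\operatorname{dist}(F(\zeta),V_{\omega+q})<\delta\}.
$$
Let $Y$ be a subset of $E_q$ lying in one slice parallel to $\mathbb R^d\times H'$, with diameter at most $\Delta\in[T\delta,1]$. Fix $(\theta^\circ,\omega^\circ)\in Y$.

For another point of $Y$, put $w=\omega^\circ-\omega$ and $x=\omega+q$. For every $a,b$, either $w_a=w_b$ or $|x_a-x_b|\ge T/2$. Lemma 4 applies with $\epsilon=4\Delta/T$. It shows that $F(Y)$ lies within $C\Delta/T$ of the single set $V_{\omega^\circ+q}$. By the covering bound and the bi-Lipschitz property, $Y$ splits into at most $C_1T^d$ sets of diameter at most $\Delta/T$. Here $C_1$ is independent of $T$, $q$ and $\Delta$.

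Start with $\Delta=1$ and repeat this step $j=\lfloor\log_T(1/\delta)\rfloor$ times. Each slice of $E_q$ then has $(d+e')$-dimensional measure at most $C(C_1T^{-e'})^j$. By Fubini's theorem,
$$
\operatorname{meas}E_q\le C_T|q|^{-\tau(e'-\log_TC_1)} .
$$
Since $e/e'\le M/\rho<\tau$, a large $T$ makes these measures summable over $q$. By the Borel–Cantelli lemma, almost every $\zeta$ satisfies the required bound with $c=1$ for all but finitely many $q$.

Almost every $\omega$ gives a non-periodic input. Lemma 1 therefore makes the remaining distances positive almost everywhere. ∎

The last lemma constructs the alternatives for the sharp lower bound. Its first step follows Beresnevich's use of thin convex bodies to find rational points near manifolds [12]. That step reaches an error of order $K^{-1-1/r}$. To reach $K^{-M/r}$, we add a second-moment argument of the kind used in projection theorems [13].

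**Lemma 6.** *Let $1\le r\le M-2$ and $0<\tau<M/r$. For almost every $\zeta=(\theta^*,\omega)$, there are arbitrarily large integers $\Omega$ for which some $\theta\in\Theta$ and some alias $x$ satisfy*
$$
|x|\le\Omega,\qquad a_1<\Omega^{-1/2},\qquad|F(\theta,x)-F(\zeta)|<\Omega^{-\tau}. \tag{10}
$$

**Proof.** We repeatedly use the following fact.

**(S)** Let a $C^1$ map from a convex subset of $\mathbb R^a$, of diameter at most $\Delta$, into $\mathbb R^b$ have derivative sufficiently close to a fixed matrix of rank $b$. Then the preimage of a set $Y$ has measure at most $C\Delta^{a-b}\operatorname{meas}Y$. The constants are uniform over compact sets of such matrices.

Indeed, on slices parallel to the row space of the matrix, the map is injective and has Jacobian bounded below. Fubini's theorem gives the bound.

*Step 0: coordinates.* Put $\nu=M-1$, and let a bar denote the first $\nu$ entries of a vector. Fix $\zeta^\circ=(\theta^\circ,\omega^\circ)$ such that $\theta^\circ\in\Theta_0$, (A4) holds, and $F$ is a submersion. By Lemmas 2 and 3, almost every point qualifies.

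Choose affine coordinates $f=(\phi,\chi)\in\mathbb R^d\times\mathbb R^r$, centred at $F(\zeta^\circ)$, in which $\partial_\theta\phi$ is invertible. Let $\xi^\circ=\bar\omega^\circ/\omega^\circ_M$. The implicit function theorem gives smooth maps $\vartheta,g$ near $(0,\xi^\circ)$ with
$$
F\big(\vartheta(\phi,\xi),\,\omega^\circ_M(\xi,1)\big)=(\phi,g(\phi,\xi)). \tag{11}
$$
Write $J=\partial_\xi g$ and $J_0=J(0,\xi^\circ)$. Differentiating (11) shows that $Jw$ equals $\ell((w,0))$ multiplied by a smooth invertible matrix. Since $F$ is a submersion and $\ell(\omega^\circ)=0$, the matrix $J_0$ has rank $r$. By Lemma 3.2,
$$
w\ne0,\quad J_0w=0\quad\Longrightarrow\quad\operatorname{rank}\partial_\phi(Jw)(0,\xi^\circ)=r. \tag{12}
$$

Complete $F(\zeta)=(\phi,\chi)$ to local coordinates $(\phi,\chi,z)$ centred at $\zeta^\circ$, with $z\in\mathbb R^{M-r}$. For small $\eta>0$, let
$$
\mathcal B=\{|\phi|\le\eta,\ |\chi|\le C_0\eta,\ |z|\le\eta\},\qquad \Xi=\{|\xi-\xi^\circ|\le\eta\}.
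$$
Choose $C_0$ so that $|g|\le C_0\eta/2$ when $|\phi|\le\eta$ and $|\xi-\xi^\circ|\le2\eta$. Let $\mathbb P$ be normalised Lebesgue measure on $\mathcal B$. Below, $K$ is sufficiently large in terms of $\eta$. Constants may depend on $\zeta^\circ$, but not on $\eta$ or $K$.

For $q\in\mathbb Z^M$, define the following functions of $\zeta$, where they make sense:
$$
\xi_q=\frac{\bar\omega+\bar q}{\omega_M+q_M},\qquad\Phi_q=\chi-g(\phi,\xi_q).
$$
Put $E_q(\delta)=\{\zeta\in\mathcal B:|\Phi_q|\le\delta\}$.

*Step 1: a coarse approximation.* For $|\phi|\le\eta$ and $\xi\in\Xi$, consider the symmetric convex body
$$
\mathcal K=\{x:\ |x_M|\le K,\ \ |\bar x-x_M\xi|\le1,\ \ |J(\phi,\xi)(\bar x-x_M\xi)|\le K^{-1/r}\}.
$$
Its volume is at least $c$. Call $(\phi,\xi)$ *good* if $\gamma\mathcal K$ contains no non-zero integer point, where $\gamma<1$ is a small constant.

A non-zero integer point $q\in\gamma\mathcal K$ may be taken to have $1\le q_M\le\gamma K$. It satisfies
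$$
|\xi-\bar q/q_M|\le\gamma/q_M,\qquad|J(\phi,\xi)(\xi-\bar q/q_M)|\le K^{-1/r}/q_M .
$$
The map of $\xi$ in the second inequality has derivative $J_0+O(\eta+\gamma)$. For fixed $\phi$ and $q$, (S) bounds the measure of these $\xi$ by $CK^{-1}q_M^{-\nu}$. For each $q_M$, at most $C(\eta q_M+1)^\nu$ vectors $\bar q$ can occur. The $\xi$ that are not good therefore have measure at most
$$
\frac CK\sum_{q_M\le\gamma K}(\eta+1/q_M)^\nu\le C\gamma\eta^\nu+o(1)\qquad(K\to\infty).
$$
Fix $\gamma$ so that, for each $\phi$, at least half of $\Xi$ is good.

We use two facts about the successive minima of a symmetric convex body with respect to $\mathbb Z^M$ [16]. Their product is at most $2^M$ divided by the volume, and the covering radius is at most half their sum. For a good pair, all minima are at least $\gamma$. Hence there is a constant $D_1\ge2$ such that every translate of $D_1\mathcal K$ contains an integer point.

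Apply this to the translate centred at $2D_1K(\xi,1)-\omega$. For every good pair and every $\omega$ occurring in $\mathcal B$, we obtain $q$ with
$$
K\le q_M\le4D_1K,\qquad|\xi_q-\xi|\le1/K,\qquad|g(\phi,\xi_q)-g(\phi,\xi)|\le\delta_1:=CK^{-1-1/r}. \tag{13}
$$
The last inequality follows from Taylor's formula, whose remainder is $O(K^{-2})$.

*Step 2: the first moment.* Partition $\mathbb R^\nu$ into cubes of side $1/K$, indexed by $\mathbb Z^\nu$. Let $D$ be a large integer, to be fixed in Step 3. Keep the cubes that meet $\Xi$ and whose index lies in one residue class modulo $D$. Choose the class so that it carries at least a fraction $D^{-\nu}$ of the measure of the good pairs. At most $C(\eta K)^\nu$ cubes are kept.

For a kept cube $Q$ with centre $\xi_Q$, define
$$
\Lambda_Q=\{q:\ K\le q_M\le4D_1K,\ |\bar q/q_M-\xi_Q|\le C_2/K\},\qquad E_Q(\delta)=\bigcup_{q\in\Lambda_Q}E_q(\delta).
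$$
The constant $C_2$, independent of $D$, is chosen so that the vector in (13) lies in $\Lambda_Q$ whenever $\xi\in Q$. Then $\#\Lambda_Q\le CK$. For $q\in\Lambda_Q$, we have on $\mathcal B$
$$
\xi_q=\xi_Q+O(1/K),\qquad\partial_\zeta\xi_q=O(1/K). \tag{14}
$$

Fix $(\phi,z)$. By (13), the $\chi$-section of $E_Q(\delta_1)$ contains $g(\phi,\xi)$ for every good $\xi\in Q\cap\Xi$. By (S), its measure is at least $cK^{\nu-r}$ times the measure of these $\xi$. Integrating and summing gives
$$
\sum_Q\mathbb P(E_Q(\delta_1))\ge c(\eta K)^{\nu-r}. \tag{15}
$$

Now define $\delta$ by
$$
\delta^r=\eta^{r-\nu}K^{-M}.
$$
Since $M>r+1$, we have $\delta\le\delta_1$ for large $K$.

For fixed $(\phi,z)$, the map $\chi\mapsto g(\phi,\xi_q)$ is $O(1/K)$-Lipschitz, and has a unique fixed point with $|\chi|\le C_0\eta/2$. The section of $E_q(\delta)$ lies between the balls of radii $\delta/2$ and $2\delta$ about this point. The same holds with $\delta_1$ in place of $\delta$. Taking a maximal $2\delta_1$-separated subset of these centres shows that
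$$
\mathbb P(E_Q(\delta))\ge c(\delta/\delta_1)^r\,\mathbb P(E_Q(\delta_1)).
$$
We also have $\mathbb P(E_q(\delta))\le C(\delta/\eta)^r$. Together with (15), these bounds give
$$
c\le\sum_Q\mathbb P(E_Q(\delta))\le C. \tag{16}
$$

*Step 3: the second moment.* Let $Q\ne Q'$ be kept cubes, with $q\in\Lambda_Q$ and $q'\in\Lambda_{Q'}$. Put $t=|\xi_{Q'}-\xi_Q|\in[D/K,3\eta]$ and $w^\circ=(\xi_{Q'}-\xi_Q)/t$. Consider
$$
\Psi=\frac{\Phi_q-\Phi_{q'}}t=\left(\int_0^1J\big(\phi,\xi_q+s(\xi_{q'}-\xi_q)\big)\,ds\right)\frac{\xi_{q'}-\xi_q}t .
$$
By (14), the last factor is $w^\circ+O(1/(Kt))$, and its derivative is $O(1/(Kt))$.

Suppose that $E_q(\delta)$ and $E_{q'}(\delta)$ intersect. Then $|\Psi|\le2\delta/t$ at some point, so
$$
|J_0w^\circ|\le C\big(\eta+1/(Kt)\big). \tag{17}
$$
Thus $w^\circ$ is within $C(\eta+1/D)$ of a unit vector $w\in\ker J_0$. Throughout $\mathcal B$, the derivative of $(\Phi_q,\Psi)$ is within $C(\eta+1/D)$ of
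$$
\begin{bmatrix}-\partial_\phi g&I&0\\ \partial_\phi(Jw)&0&0\end{bmatrix}_{(0,\xi^\circ)} ,
$$
where $C$ does not depend on $D$. By (12), these matrices have rank $2r$, and they form a compact family. Fix $D$ large and take $\eta$ small. Then (S) gives
$$
\mathbb P\big(E_q(\delta)\cap E_{q'}(\delta)\big)\le C(\delta/\eta)^{2r}t^{-r}. \tag{18}
$$

The integer vector $b=K(\xi_{Q'}-\xi_Q)$ has $|b|\le3\eta K$. By (17), it also satisfies $|J_0b|\le C(\eta|b|+1)$. For $\Delta\ge1$, the number of such vectors with $|b|\le\Delta$ is at most $C\Delta^{\nu-r}(\eta\Delta+1)^r$. Since $\nu>r\geq1$, summation over dyadic $\Delta$ gives
$$
\sum_b|b|^{-r}\le C\eta^\nu K^{\nu-r}+o(K^{\nu-r}).
$$
For each $Q$, the sum of $t^{-r}$ over the relevant $Q'$ is therefore at most $C(\eta K)^\nu$. Using (18) and $\#\Lambda_Q\le CK$, we obtain
$$
\sum_{Q\ne Q'}\mathbb P\big(E_Q(\delta)\cap E_{Q'}(\delta)\big)\le C(\eta K)^{2\nu}K^2(\delta/\eta)^{2r}=C. \tag{19}
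$$

*Step 4: conclusion.* By (16), (19) and the Cauchy–Schwarz inequality,
$$
\mathbb P\Big(\bigcup_QE_Q(\delta)\Big)\ge c
$$
for all large $K$, with $c$ independent of $\eta$.

Let $\zeta\in E_q(\delta)$ for some $q\in\Lambda_Q$. Take
$$
x=\omega+q,\qquad\lambda=x_M/\omega_M^\circ,\qquad\theta=\vartheta(\phi,\xi_q)^{[\lambda]} .
$$
By (3) and (11), $|F(\theta,x)-F(\zeta)|\le C\delta$. Also $|x|\le CK$ and $a_1\le C/K$. For fixed $\eta$, the number $\delta$ is a constant multiple of $K^{-M/r}$. Hence (10) holds with $\Omega=\lceil CK\rceil$ when $K$ is large.

Let $\mathcal G$ be the Borel set of points for which (10) can be satisfied for infinitely many integers $\Omega$. The reverse Fatou lemma gives $\mathbb P(\mathcal G\cap\mathcal B)\ge c$ for every small $\eta$. The boxes $\mathcal B$ are comparable to balls about $\zeta^\circ$, so $\zeta^\circ$ is not a density point of the complement of $\mathcal G$. This holds for almost every $\zeta^\circ$. By Lebesgue's density theorem, the complement of $\mathcal G$ is null. ∎

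## References

[1] R. A. González, C. R. Rojas, S. Pan and J. S. Welsh. Consistent identification of continuous-time systems under multisine input signal excitation. *Automatica*, 2021. arXiv:2005.02662.

[2] P. C. Young and A. J. Jakeman. Refined instrumental variable methods of recursive time-series analysis, Part III: Extensions. *International Journal of Control*, 31, 1980.

[3] S. Pan, R. A. González, J. S. Welsh and C. R. Rojas. Consistency analysis of the Simplified Refined Instrumental Variable method for Continuous-time systems. *Automatica*, 113, 2020.

[4] J. Schoukens, R. Pintelon and H. Van hamme. Identification of linear dynamic systems using piecewise constant excitations: use, misuse and alternatives. *Automatica*, 30, 1994.

[5] R. A. González, M. van Haren, T. Oomen and C. R. Rojas. Sampling in parametric and nonparametric system identification: aliasing, input conditions, and consistency. *IEEE Control Systems Letters*, 8, 2024.

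[6] R. A. González et al. Finite sample MIMO system identification with multisine excitation: nonparametric, direct, and two-step parametric estimators. arXiv:2510.26929, 2025.

[7] M. van Haren et al. Beyond Nyquist in frequency response function identification: applied to slow-sampled systems. arXiv:2306.02944, 2023.

[8] X.-G. Xia. An efficient frequency-determination algorithm from multiple undersampled waveforms. *IEEE Signal Processing Letters*, 7(2), 2000.

[9] A. Cuyt and W.-s. Lee. How to get high resolution results from sparse and coarsely sampled data. *Applied and Computational Harmonic Analysis*, 48, 2020.

[10] E. C. Levy. Complex-curve fitting. *IRE Transactions on Automatic Control*, AC-4, 1959.

[11] T. M. Cover. On determining the irrationality of the mean of a random variable. *Annals of Statistics*, 1, 1973.

[12] V. Beresnevich. Rational points near manifolds and metric Diophantine approximation. *Annals of Mathematics*, 175, 2012.

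[13] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15, 1968.

[14] Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.

[15] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

[16] J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.
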